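# Strongly Convex Quadratics in the Worst Norm: The Exact Dimension-Free Linear Rate and a Near-Tight Deterministic Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Pan analyze linear coupling in any norm that admits a 1-strongly convex, $\rho$-smooth mirror map. Their linear rate $1-1/\sqrt\kappa$ for condition number $\kappa$ covers only the Euclidean norm, and they ask whether it extends to others. We determine what replaces it for unconstrained quadratics in the worst such norm, with the norm known to the method. Let $s=\sqrt{\kappa\min\{\rho,\kappa\}}$. The optimal dimension-free linear rate is exactly $((s-1)/(s+1))^2$, even for randomized methods. For $\kappa\ge25\rho$, we find the exact deterministic minimax error after $T\ge\rho$ queries, once the dimension satisfies $d/\log d\ge C\rho T$. We also treat every dimension $d\ge2$. For $\kappa\ge2$, the deterministic complexity of reaching relative error $\epsilon\le1/2$ is
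$$\min\{d,\ (\kappa d\log^2(1/\epsilon))^{1/3},\ s\log(1/\epsilon)\}$$
up to a factor $O((\log d)^{1/3})$. The hard norms are obtained by a probabilistic construction.

## 1 INTRODUCTION

This paper concerns the limits of first-order methods for
$$\min_{x\in\mathbb R^d} f(x)=g(x)+h(x),\tag{1}$$
where $h$ is convex and $g$ is $\mu$-strongly convex and $L$-smooth with respect to a norm $\|\cdot\|$. Write $\kappa=L/\mu$. In the Euclidean norm, acceleration lowers the cost of relative error $\epsilon$ from $O(\kappa\log(1/\epsilon))$ gradients to $O(\sqrt\kappa\log(1/\epsilon))$ [Nesterov, 2004].

Linear coupling [Allen-Zhu and Orecchia, 2017] is an accelerated scheme that can be stated in any norm. Zhou and Pan [2022] study it with inexact proximal steps, assuming a mirror map $\psi$ that is 1-strongly convex and $\rho$-smooth. For exact steps, their Theorem 2 gives
$$f(y_T)-f(x^\star)\le3(1-1/\sqrt\kappa)^T\big(f(x_0)-f(x^\star)\big).\tag{2}$$
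They prove (2) for the Euclidean norm, and their Section 4.3 leaves other norms as an open question.

The Euclidean limits are well understood. Chebyshev polynomials govern the deterministic complexity of quadratics [Nemirovsky, 1992], and Drori and Taylor [2022] give exact bounds for general strongly convex functions. Lower bounds for randomized methods on quadratics appear in Simchowitz [2018], Dereziński et al. [2026] and Shamir [2026]. All of these scale as $\sqrt\kappa$. Outside Euclidean space, Guzmán and Nemirovski [2015] treat smooth convex minimization over $\ell_p$ balls through smoothed maxima of linear functions. Loginov et al. [2026], in a study of mismatched geometries, give constant-accuracy lower bounds for quadratics that are strongly convex in $\ell_p$, $1\le p\le2$.

We ask how hard the norm can make the simplest case of (1), in which $g$ is quadratic and $h=0$. Put
$$s=\sqrt{\kappa\min\{\rho,\kappa\}},\qquad q=\frac{s-1}{s+1}=e^{-\tau}.\tag{3}$$
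Our results for the worst norm are as follows.

1) **The exact rate.** For $\rho<\kappa$ and $d/\log d\ge C\rho T/(1-\rho/\kappa)^2$, the deterministic minimax relative error after $T$ queries lies between $q^{2T}$ and $4q^{2T}$. It equals $4q^{2T}/(1+q^{2T})^2$ if also $\kappa\ge25\rho$ and $T\ge\rho$ (Theorem 1). As $d\to\infty$, the lower bound $q^{2T}$ holds for every $\rho$ and for randomized methods (Theorem 2). In particular, no method satisfies (2) in all the norms under consideration when $\min\{\rho,\kappa\}\ge16$.

2) **The dependence on dimension.** For $\kappa\ge2$ and $\epsilon\le1/2$, we determine the deterministic complexity in all four parameters $\kappa,\rho,d,\epsilon$, up to a factor $O((\log d)^{1/3})$ (Theorem 3). At fixed accuracy and with $\rho\ge\kappa$, it grows as $(\kappa d)^{1/3}$, up to this factor, throughout $\sqrt\kappa\le d\le\kappa^2$.

Compared with the Euclidean case, the difficulty is that a hard instance cannot be rotated freely. The norm is fixed before the method is chosen, and every instance the adversary might use must be well conditioned in it. Our key step is an inequality for tridiagonal quadratics of Euclidean condition number $s^2$. Two suitably normalized copies that share an initial segment, and then continue in orthogonal directions, are within a factor $s$ of each other (Lemma 3). A whole tree of them is therefore well conditioned in one norm. We then fit this tree into nearly the smallest possible dimension.

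## 2 NOTATION AND PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\|x\|_A=(x^\top Ax)^{1/2}$. Logarithms are natural. Throughout, $d\ge2$, $T\ge1$, $\kappa>1$ and $\rho\ge1$. A *frame* is a matrix with orthonormal columns. If all singular values of $M$ are within $\delta<1$ of 1, then its *polar factor* $M(M^\top M)^{-1/2}$ is a frame with the same range, at spectral distance at most $\delta$ from $M$.

**Definition 1.** *A differentiable $g:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth with respect to $\|\cdot\|$ if, for all $x,y$,*
$$\tfrac\mu2\|y-x\|^2\le V_g(y,x):=g(y)-g(x)-\langle\nabla g(x),y-x\rangle\le\tfrac L2\|y-x\|^2.$$
*The norm is $\rho$-admissible if some $\psi$ is 1-strongly convex and $\rho$-smooth with respect to it.*

We normalize $\mu=1$, $L=\kappa$ and $x_0=0$.

**Definition 2.** *Let $\mathcal A$ be the set of symmetric matrices with $\|x\|^2\le x^\top Ax\le\kappa\|x\|^2$ for all $x$. An instance $(A,b)$, with $A\in\mathcal A$ and $b\ne0$, is the function $g(x)=\frac12x^\top Ax-b^\top x$. With $x^\star=A^{-1}b$, the relative error of $y$ is*
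$$\operatorname{err}(y)=\frac{g(y)-g(x^\star)}{g(0)-g(x^\star)}=\frac{\|y-x^\star\|_A^2}{\|x^\star\|_A^2}.$$

Only norms with $\mathcal A\ne\emptyset$ are considered. All of them are $\kappa$-admissible, since any instance can serve as $\psi$. By Cauchy–Schwarz, every $v\neq0$ satisfies
$$\operatorname{err}(y)\ge\frac{(v^\top A^{-1}b-v^\top y)^2}{(v^\top A^{-1}v)(b^\top A^{-1}b)}.\tag{4}$$

**Definition 3.** *A $T$-query method adaptively evaluates $(g,\nabla g)$ at $T$ points, the first being $0$, and outputs any point $y$. Equivalently, it receives $b$ and products $Ax_1,\dots,Ax_{T-1}$. It knows the norm, $\psi$ and $\kappa$, and its decisions are arbitrary measurable functions of the answers and, if it is randomized, of a random seed.*

Exact gradient and mirror steps in the given norm cost nothing in this model. Our lower bounds therefore hold however accurately the proximal steps are solved.

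**Definition 4.** *The minimax error and the complexity are*
$$\mathcal R_T(\kappa,\rho,d)=\sup_{\|\cdot\|}\ \inf_{\text{methods}}\ \sup_{(A,b)}\operatorname{err}(y),\qquad N(\epsilon)=\min\{T\ge1:\mathcal R_T\le\epsilon\},$$
*over $\rho$-admissible norms on $\mathbb R^d$ and deterministic $T$-query methods.*

We use the bounds $2/s\le\tau\le2/(s-1)$ and four standard facts.

- **(F1)** For $m\le d$, the singular values of a $d\times m$ matrix with independent $N(0,1/d)$ entries are all within $(\sqrt m+t)/\sqrt d$ of 1, with probability at least $1-2e^{-t^2/2}$ [Davidson and Szarek, 2001].
- **(F2)** For symmetric matrices, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ (Golden–Thompson).
- **(F3)** A convex function on $\mathbb R^d$ has a second-order Taylor expansion at almost every point (Alexandrov).
- **(F4)** For $a>0$ and $t>1$, the rescaled Chebyshev polynomial $p$ of degree $k$ has $p(0)=1$ and $|p|\le1/\cosh(k\log\frac{t+1}{t-1})\le2e^{-2k/t}$ on $[a,at^2]$.

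## 3 A HARD NORM FROM A TREE OF CHAINS

In this section and in Section 4.1, let $\rho<\kappa$, so that $s^2=\kappa\rho$, and let $n=T+1$. All lemmas are proved in Appendix A, and the theorems in Appendix B.

### 3.1 THE CHAIN

We start from the classical tridiagonal instance [Nemirovsky, 1992, Nesterov, 2004]. Fix $\theta\in\{1,\sqrt2\}$. Let $w_1=w_n=\theta$, and $w_i=1$ for $1<i<n$. Define a symmetric tridiagonal $n\times n$ matrix $J$ by
$$z^\top Jz=|z|^2+\sum_{i=1}^{T}\phi(w_iz_i,w_{i+1}z_{i+1}),\qquad\phi(a,b)=\frac{q^2(a^2+b^2)-2qab}{1-q^2}.$$
For a $d\times n$ frame $U=[u_1,\dots,u_n]$, put
$$A_U=I+U(J-I)U^\top.$$

**Lemma 1.** *We have $s^{-1}I\preceq J\preceq sI$, and the same holds for $A_U$. The inverse $\Sigma=J^{-1}$ satisfies $\Sigma_{nn}=\Sigma_{11}$ and*
$$(\Sigma_{11},\Sigma_{n1})=\begin{cases}(1,\ q^T),&\theta=1,\\(\coth T\tau,\ 1/\sinh T\tau),&\theta=\sqrt2.\end{cases}$$
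*For the quadratic $(A_U,u_1)$, every $y\perp u_n$ has $\operatorname{err}(y)\ge H:=(\Sigma_{n1}/\Sigma_{11})^2$.*

Off the chain, $A_U$ has curvature 1, the geometric mean of $s^{-1}$ and $s$. This choice is what makes different chains comparable.

### 3.2 THE TREE AND THE NORM

Consider the complete $d$-ary tree of depth $n$, and set
$$\alpha=\sqrt{n\log d/d}.$$
We label its nodes by vectors so that paths are nearly orthogonal after they separate. This is a Euclidean analogue of the tree codes of Schulman [1996].

**Lemma 2.** *If $\alpha\le1/60$, there are vectors $v_a\in\mathbb R^d$, indexed by the non-root nodes, with the following properties.*

- *(T1) For any two root-to-leaf paths, the matrix whose columns are the vectors on their union has all singular values within $4\alpha$ of 1.*
- *(T2) The children $a$ of any internal node satisfy $\sum_av_av_a^\top\preceq5I$.*

For a path $\omega=(a_1,\dots,a_n)$, let $G_\omega=[v_{a_1},\dots,v_{a_n}]$. Let $\mathcal U$ be the compact set of frames $U$ with $\|U-G_\omega\|_{\rm op}\le16\alpha$ for some $\omega$. It contains the polar factor of every $G_\omega$. The hard norm is
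$$\|x\|=\max\Big\{s^{-1/2}|x|,\ \kappa^{-1/2}\max_{U\in\mathcal U}\|x\|_{A_U}\Big\}.\tag{5}$$
It does not depend on the method.

Algorithm 1 is a resisting oracle that keeps its frame close to a path of the tree. It controls the distance with the trace-exponential potential of Ahlswede and Winter [2002], used greedily as in Wigderson and Xiao [2008]. We write $x_T$ for the output of the method.

---

**Algorithm 1** Resisting Oracle on the Tree

Let $a_0$ be the root and $\beta=20n/d$. For $k=1,\dots,n$:

1. Let $\Pi_k$ be the orthogonal projector onto $S_k=\operatorname{span}\{u_j,x_j:j<k\}$.
2. Among the children $a$ of $a_{k-1}$ for which $r=\Pi_kv_a$ has $|r|^2\le\beta$, choose one minimizing $\operatorname{tr}\exp\big(\beta^{-1}(rr^\top+\sum_{j<k}r_jr_j^\top)\big)$. Call it $a_k$, and set $r_k=\Pi_kv_{a_k}$.
3. Set $u_k=(v_{a_k}-r_k)/|v_{a_k}-r_k|$.
4. If $k=1$, reveal $b=u_1$. If $2\le k\le T$, reveal $A_Ux_{k-1}$. If $k\le T$, receive $x_k$.

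---

Step 4 does not need the unfinished part of $U$. Indeed, $x_{k-1}$ is orthogonal to $u_j$ for all $j\ge k$, and $J$ is tridiagonal, so $A_Ux_{k-1}$ depends only on $u_1,\dots,u_k$.

## 4 COMPLEXITY ANALYSIS

Section 4.1 shows that Algorithm 1 produces valid instances for the norm (5). Section 4.2 derives the rates in high dimension, and Section 4.3 treats an arbitrary dimension.

### 4.1 PROPERTIES OF THE HARD NORM

Define
$$\Lambda=s+(\theta^2-1)(s-1)\Sigma_{11},$$
so that $\Lambda=s$ when $\theta=1$. For arbitrary frames, Lemma 1 only gives $A_U\preceq s^2A_{U'}$. For frames that fork, the factor improves to $\Lambda$.

**Lemma 3.** *Suppose that the frames $U,U'$ have the same first $p$ columns, $0\le p\le n$, and that the remaining columns of $U$ are orthogonal to all columns of $U'$. Then $A_U\preceq\Lambda A_{U'}$.*

Two frames in $\mathcal U$ fork only approximately. The next lemma shows that an error of order $\rho^{-1/2}$ can be tolerated, which is why dimension about $\rho T$ suffices.

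**Lemma 4.** *Suppose that*
$$360\sqrt\rho\,\alpha\le1-\sqrt{\Lambda/\kappa}.\tag{6}$$
*Then the norm (5) is $\rho$-admissible, and $A_U\in\mathcal A$ for every $U\in\mathcal U$.*

**Lemma 5.** *If $\alpha\le1/60$, then against any deterministic $T$-query method, Algorithm 1 is well defined and produces a frame $U\in\mathcal U$ with $u_n\perp x_T$.*

### 4.2 RATES IN HIGH DIMENSION

Combining these lemmas with Chebyshev iteration gives our first result.

**Theorem 1.** *For all $\kappa,\rho,d,T$,*
$$\mathcal R_T(\kappa,\rho,d)\le\frac1{\cosh^2T\tau}=\frac{4q^{2T}}{(1+q^{2T})^2}.\tag{7}$$
*There is an absolute constant $C_0$ such that, if $\rho<\kappa$ and*
$$\frac d{\log d}\ge\frac{C_0\,\rho T}{(1-\rho/\kappa)^2},\tag{8}$$
*then $\mathcal R_T(\kappa,\rho,d)\ge q^{2T}$. If in addition $\kappa\ge25\rho$ and $T\ge\rho$, then equality holds in (7).*

**Remark 1.** The method behind (7) replaces the norm by one fixed ellipsoid. In the equality regime, no further use of the norm improves the worst-case error at all. A condition of the form $T\gtrsim\rho$ is necessary for this. Gradient descent in the norm has error at most $(1-1/\kappa)^T$. For $\kappa\ge25\rho$ and $T\le\rho/7$, this is less than $e^{-T^2\tau^2}\le\cosh^{-2}T\tau$.

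A randomized method may identify a member of a known finite family from one generic product. To prevent this, we add a small random matrix to the Hessian, adapting the deformed Wigner technique of Simchowitz et al. [2018].

**Theorem 2.** *Fix $\kappa>1$, $\rho\ge1$, $T\ge1$ and $\eta\in(0,1)$. For all sufficiently large $d$, there are a $\rho$-admissible norm on $\mathbb R^d$ and a distribution on its instances such that every randomized $T$-query method has*
$$\operatorname{err}(y)\ge(1-\eta)q^{2T}$$
*with probability at least $1-\eta$. If $\kappa\ge25\rho$ and $T\ge\rho$, then $q^{2T}$ can be replaced by $\cosh^{-2}T\tau$.*

**Corollary 1.** *Let $K>0$ and $\gamma\in(0,1)$ depend only on $(\kappa,\rho)$. Suppose that for every $d$, every $T$ and every $\rho$-admissible norm, some $T$-query method guarantees $\mathbb E\operatorname{err}(y)\le K(1-\gamma)^T$. Then*
$$\gamma\le1-q^2=\frac{4s}{(s+1)^2}.$$
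*This value is attained on quadratics with $K=4$.*

Indeed, Theorem 2 gives $K(1-\gamma)^T\ge q^{2T}$ for all $T$, and (7) gives the converse. When $\min\{\rho,\kappa\}\ge16$ we have $4s/(s+1)^2<1/\sqrt\kappa$, so (2) does not extend to generic norms.

**Remark 2.** For composite problems with exact steps, Theorem 1 of Zhou and Pan [2022] gives $f(y_T)-f(x^\star)\le6LV_\psi(x^\star,x_0)/(T+1)^2$. Since $V_\psi(x^\star,x_0)\le(\rho/\mu)(f(x_0)-f(x^\star))$, restarting halves the gap every $\lceil\sqrt{12\kappa\rho}\rceil$ iterations. By Corollary 1, restarted linear coupling has the optimal dimension-free order for $\kappa\ge\max\{2,\rho\}$. Thus $\rho$, which affects only the error terms in their Euclidean theorem, must enter the rate itself in generic norms.

### 4.3 RATES IN A GIVEN DIMENSION

In lower dimension, a different ellipsoid does better. We choose the element of $\mathcal A$ with the largest determinant, in the manner of John [1948]. This bounds the trace of every preconditioned Hessian. The conjugate gradient analysis of Axelsson and Lindskog [1986] then applies, as in the cube-root trace bound of Spielman and Woo [2009].

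**Lemma 6.** *For every integer $k\ge1$, $\ \mathcal R_{2k+1}\le4\exp\big(-4\sqrt{k^3/(\kappa d)}\big)$. Also, $\mathcal R_{d+1}=0$.*

The dimension in (8) is small enough to show that this bound is nearly optimal.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $\kappa\ge2$, $\rho\ge1$, $d\ge2$ and $0<\epsilon\le1/2$, with $\ell=\log(1/\epsilon)$,*
$$c\min\Big\{d,\ \Big(\frac{\kappa d\ell^2}{\log d}\Big)^{1/3},\ s\ell\Big\}\ \le\ N(\epsilon)\ \le\ C\min\big\{d,\ (\kappa d\ell^2)^{1/3},\ s\ell\big\}.$$

**Remark 3.** At fixed accuracy, the deterministic complexities of quadratic minimization compare as follows. The second row holds up to a factor $O((\log d)^{1/3})$.

| | $d\le\sqrt\kappa$ | $\sqrt\kappa\le d\le\kappa^2$ | $d\ge\kappa^2$ |
|---|---|---|---|
| Euclidean norm | $d$ | $\sqrt\kappa$ | $\sqrt\kappa$ |
| Worst norm, $\rho\ge\kappa$ | $d$ | $(\kappa d)^{1/3}$ | $\kappa$ |

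The worst norm becomes harder than the Euclidean norm almost as soon as the dimension allows it. Some acceleration nevertheless survives in every norm until $d$ reaches order $\kappa^2$.

## 5 CONCLUSION

For quadratics in the worst $\rho$-admissible norm, the optimal dimension-free linear rate is $q^2$, and the deterministic complexity follows a cube-root law in intermediate dimensions. This answers the question of Zhou and Pan in the negative and identifies the rate that replaces theirs.

Several questions remain. Theorem 3 leaves a gap of $(\log d)^{1/3}$, and Theorem 2 gives no useful bound on the dimension needed against randomized methods. For non-quadratic objectives we obtain the optimal dimension-free order, but not the exact rate. Finally, the hard norms are not explicit, and we claim no lower bound for a prescribed norm such as $\ell_1$.

## References

R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*, 2002.

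Z. Allen-Zhu and L. Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. *ITCS*, 2017.

O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 1986.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 2022.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.

T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

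A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 1992.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

L. J. Schulman. Coding for interactive communication. *IEEE Trans. Inf. Theory*, 1996.

O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

M. Simchowitz. On the randomized complexity of minimizing a convex quadratic function. arXiv:1807.09386, 2018.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

D. A. Spielman and J. Woo. A note on preconditioning by low-stretch spanning trees. arXiv:0903.2816, 2009.

A. Wigderson and D. Xiao. Derandomizing the Ahlswede–Winter matrix-valued Chernoff bound using pessimistic estimators, and applications. *Theory of Computing*, 2008.

Q. Zhou and S. J. Pan. Convergence analysis of linear coupling with inexact proximal operator. *UAI*, 2022.

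## A PROOFS OF THE LEMMAS

### A.1 PROOF OF LEMMA 1

Using $|2ab|\le a^2+b^2$, $\frac q{1-q}=\frac{s-1}2$ and $\frac q{1+q}=\frac{s-1}{2s}$, we obtain
$$-\frac{s-1}{2s}(a^2+b^2)\le\phi(a,b)\le\frac{s-1}2(a^2+b^2).\tag{9}$$
Since $\sum_{i=1}^T(w_i^2z_i^2+w_{i+1}^2z_{i+1}^2)\le2|z|^2$, the spectral bounds follow. Reversing the coordinates preserves $J$, so $\Sigma_{nn}=\Sigma_{11}$.

If $\theta=1$, then $(1-q^2)J$ has diagonal $(1,1+q^2,\dots,1+q^2,1)$ and neighboring entries $-q$. Hence $J(1,q,\dots,q^T)^\top=e_1$.

If $\theta=\sqrt2$, put $\zeta_i=w_iz_i$. Then
$$z^\top Jz=\frac1{2\sinh\tau}\sum_{i=1}^T\big[(\zeta_i^2+\zeta_{i+1}^2)\cosh\tau-2\zeta_i\zeta_{i+1}\big].$$
Take $\zeta_i=\cosh((n-i)\tau)$. The identities $\zeta_{i-1}+\zeta_{i+1}=2\zeta_i\cosh\tau$ and $\zeta_{n-1}=\zeta_n\cosh\tau$ give $(Jz)_i=0$ for $i>1$. Moreover,
$$(Jz)_1=\frac{\sqrt2(\zeta_1\cosh\tau-\zeta_2)}{2\sinh\tau}=\frac{\sinh T\tau}{\sqrt2}.$$
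As $z_1=\cosh(T\tau)/\sqrt2$ and $z_n=1/\sqrt2$, the stated entries of $\Sigma$ follow.

Finally, $U^\top A_U^{-1}U=\Sigma$, so (4) with $v=u_n$ gives the error bound. ∎

### A.2 PROOF OF LEMMA 2

The hypothesis implies $2n\le d$ and $\log d\ge1$. Draw the $v_a$ independently from $N(0,I/d)$. Apply (F1) with $t=\sqrt{6n\log d}$ to the at most $d^{2n}$ unions of two paths and the at most $d^n$ sets of children. The total failure probability is at most $2d^{-3n}(d^{2n}+d^n)<1$.

On the remaining event, (T1) holds because $(\sqrt{2n}+t)/\sqrt d\le4\alpha$, and (T2) holds because $(2+\sqrt6\alpha)^2\le5$. ∎

### A.3 PROOF OF LEMMA 3

The case $p=n$ is trivial. If $p=0$, the matrices have block forms $(J,I,I)$ and $(I,J,I)$ in a common orthonormal basis, and Lemma 1 applies.

Let $1\le p<n$. For $x\in\mathbb R^d$, put $z=U^\top x$ and $z'=U'^\top x$. Write $\phi_i=\phi(w_iz_i,w_{i+1}z_{i+1})$, and define $\phi_i'$ likewise from $z'$. Then $z_i=z'_i$ for $i\le p$, and
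$$x^\top(sA_{U'}-A_U)x=(s-1)\Big(|x|^2+\sum_{i<p}\phi_i\Big)+s\sum_{i\ge p}\phi_i'-\sum_{i\ge p}\phi_i.$$
Bessel's inequality and (9) give
$$|x|^2\ge\sum_{i\le p}z_i^2+\sum_{i>p}(z_i^2+z_i'^2),$$
$$\sum_{i\ge p}\phi_i\le(s-1)\Big(\tfrac12w_p^2z_p^2+\sum_{i>p}z_i^2\Big),\qquad s\sum_{i\ge p}\phi'_i\ge-(s-1)\Big(\tfrac12w_p^2z_p^2+\sum_{i>p}z_i'^2\Big).$$
Also $a^2+\phi(a,b)=(a-qb)^2/(1-q^2)\ge0$, so $\phi_i\ge-w_i^2z_i^2$. Substituting these four bounds,
$$x^\top(sA_{U'}-A_U)x\ge(s-1)\sum_{i\le p}(1-w_i^2)z_i^2=-(s-1)(\theta^2-1)z_1^2.$$
By Cauchy–Schwarz, $z_1^2=\langle u_1',x\rangle^2\le\Sigma_{11}\,x^\top A_{U'}x$, which proves the lemma. ∎

### A.4 PROOF OF LEMMA 4

Condition (6) implies $\alpha\le1/60$. Let $U,U'\in\mathcal U$ lie near paths $\omega,\omega'$ that share exactly $p$ non-root nodes. We keep $U'$ fixed and move $U$ to an exact fork.

Let $B$ and $F$ consist of the last $n-p$ columns of $U$ and $G_\omega$, respectively. (They are empty if $p=n$.) By (T1), the Gram matrix of the union of the paths is within $8\alpha+16\alpha^2\le9\alpha$ of $I$. Its off-diagonal block therefore satisfies $\|G_{\omega'}^\top F\|_{\rm op}\le9\alpha$. From
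$$U'^\top B=U'^\top(B-F)+(U'-G_{\omega'})^\top F+G_{\omega'}^\top F$$
we obtain
$$\|U'^\top B\|_{\rm op}\le16\alpha+16\alpha(1+4\alpha)+9\alpha\le44\alpha<1.$$
Thus $(I-U'U'^\top)B$ is within $44\alpha$ of the frame $B$. Its polar factor $\widetilde B$ is within $88\alpha$ of $B$ and is orthogonal to $U'$.

Put $\widetilde U=[u'_1,\dots,u'_p,\widetilde B]$. Lemma 3 applies to $(\widetilde U,U')$, and $\|U-\widetilde U\|_{\rm op}\le32\alpha+88\alpha=120\alpha$.

The quantity $\|x\|_{A_U}$ is the Euclidean length of $(J^{1/2}U^\top x,\ (I-UU^\top)x)$. Using $|x|\le\sqrt s\|x\|_{A_{U'}}$, then $s=\sqrt{\kappa\rho}$ and (6), we get
$$\|x\|_{A_U}\le\|x\|_{A_{\widetilde U}}+120\alpha(\sqrt s+2)|x|\le(\sqrt\Lambda+360s\alpha)\|x\|_{A_{U'}}\le\sqrt\kappa\,\|x\|_{A_{U'}}.$$
Hence both terms in (5) are at most $\|x\|_{A_{U'}}$. The bound $\|x\|_{A_{U'}}\le\sqrt\kappa\|x\|$ holds by definition, so $A_{U'}\in\mathcal A$.

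Finally, $A_U\preceq sI$ and $s/\kappa=\rho/s$ give $|x|^2/s\le\|x\|^2\le\rho|x|^2/s$. So $\psi(x)=\frac\rho{2s}|x|^2$ is 1-strongly convex and $\rho$-smooth. ∎

### A.5 PROOF OF LEMMA 5

By (T2), $\sum_a|\Pi_kv_a|^2\le5\dim S_k\le10n$. At least half of the $d$ children therefore qualify in step 2. Since $|r_k|\le\sqrt\beta\le5\alpha$, property (T1) shows that $|v_{a_k}-r_k|$ is within $9\alpha$ of 1. So $u_k$ is well defined and orthogonal to $S_k$. In particular, $U$ is a frame and $u_n\perp x_T$.

For a uniformly random qualifying child, (T2) gives $\mathbb E\,rr^\top\preceq(10/d)I$. As $e^t\le1+2t$ on $[0,1]$,
$$\mathbb E\exp(rr^\top/\beta)\preceq\Big(1+\frac{20}{d\beta}\Big)I=\Big(1+\frac1n\Big)I.$$
By (F2), the minimizing child multiplies the potential $\operatorname{tr}\exp(\beta^{-1}\sum_jr_jr_j^\top)$ by at most $1+1/n$. The potential starts at $d$ and so ends at most $ed$. Thus $R=[r_1,\dots,r_n]$ satisfies
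$$\|R\|_{\rm op}^2\le\beta\log(ed)\le40\alpha^2.$$
For the chosen path $\omega$, we have $G_\omega-R=UD$, with $D$ diagonal and $\|D-I\|_{\rm op}\le9\alpha$. Hence $\|U-G_\omega\|_{\rm op}\le9\alpha+7\alpha=16\alpha$. ∎

### A.6 PROOF OF LEMMA 6

We first record a standard bound. Let $P\succ0$, and let $p$ be a polynomial of degree at most $m$ with $p(0)=1$. The point $y=(I-p(P^{-1}A))x^\star$ is a linear combination of the vectors $(P^{-1}A)^jP^{-1}b$, $0\le j<m$, with coefficients determined by $p$. Since $P^{-1}A$ is self-adjoint for the inner product defined by $A$,
$$\operatorname{err}(y)\le\max\{p(\lambda)^2:\lambda\text{ an eigenvalue of }P^{-1}A\}.\tag{10}$$
For a prescribed $p$, this point takes $m$ queries to compute. With $m+1$ queries, a method can minimize $g$ over the span of these vectors, and so attains (10) for all such $p$ at once.

With $d+1$ queries a method learns $A$ and $b$, so we may assume $k\le d$. Let $P$ maximize the determinant on the compact convex set $\mathcal A$. For $A\in\mathcal A$, the right derivative of $\log\det(P+t(A-P))$ at $t=0$ is nonpositive. Hence $\operatorname{tr}(P^{-1}A)\le d$.

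It follows that fewer than $k$ eigenvalues $\lambda_i$ of $P^{-1}A$ exceed $d/k$. All of them are at least $1/\kappa$, because $P\preceq\kappa A$. Multiply the degree-$k$ polynomial of (F4) for $[1/\kappa,d/k]$ by $\prod_{\lambda_i>d/k}(1-\lambda/\lambda_i)$. The product vanishes at the large eigenvalues. At the others, its absolute value is at most $2\exp(-2k/\sqrt{\kappa d/k})$. Now apply (10) with $m=2k$. ∎

## B PROOFS OF THE THEOREMS

### B.1 PROOF OF THEOREM 1

*Upper bound.* Let $\bar\rho=\min\{\rho,\kappa\}$. There is a symmetric $P$ with $\|x\|^2\le x^\top Px\le\bar\rho\|x\|^2$. If $\rho<\kappa$, take the Hessian of $\psi$ at a point given by (F3). Otherwise take any $P\in\mathcal A$. For every $A\in\mathcal A$, the spectrum of $P^{-1}A$ lies in $[1/\bar\rho,\kappa]$, whose endpoints have ratio $s^2$. Then (F4) and (10) give (7).

*Lower bounds.* Take $C_0=2\cdot7200^2$. Since $n\le2T$, condition (8) yields
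$$360\sqrt\rho\,\alpha\le(1-\rho/\kappa)/20.$$
For $\theta=1$, we have $1-\sqrt{\Lambda/\kappa}=1-(\rho/\kappa)^{1/4}\ge(1-\rho/\kappa)/4$, so (6) holds.

For $\theta=\sqrt2$, suppose that $\kappa\ge25\rho$ and $T\ge\rho$. Using $\coth t\le1+1/t$ and $\tau\ge2/s$,
$$\Lambda\le2s+\frac{s^2}{2T}\le\frac{2\kappa}5+\frac\kappa2=0.9\kappa.\tag{11}$$
As $1-\sqrt{0.9}>1/20$, condition (6) holds again.

In either case, fix the norm (5) and any deterministic method. By Lemmas 4 and 5, Algorithm 1 produces a valid instance $(A_U,u_1)$ on which the output is orthogonal to $u_n$. By Lemma 1, the error is at least $q^{2T}$ for $\theta=1$, and at least $\cosh^{-2}T\tau$ for $\theta=\sqrt2$. ∎

### B.2 PROOF OF THEOREM 2

Use $\theta=1$ for the first claim and $\theta=\sqrt2$ for the second. Let $H_\star$ be the corresponding target, $q^{2T}$ or $\cosh^{-2}T\tau$.

*Step 1: the distribution.* Choose $1\le\rho'<\kappa'<\kappa$ with $\rho'\le\rho$, so close to $(\min\{\rho,\kappa\},\kappa)$ that the chain built for $(\rho',\kappa')$ has
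$$H>(1-\eta)H_\star\quad\text{and}\quad\Lambda<\kappa'.$$
This is possible by continuity, using $\Lambda=\sqrt{\kappa'\rho'}$ when $\theta=1$ and (11) when $\theta=\sqrt2$. From now on, $s$, $J$, $\Sigma$ and the norm (5) refer to these parameters. Condition (6) holds for all large $d$.

Fix a small $\nu\in(0,1/2]$ with $\kappa'(1+\nu)/(1-\nu)\le\kappa$, and set $\sigma=\nu/(4s)$. Let $\omega$ be a uniformly random path and $G=G_\omega$. Independently, let $W=(Z+Z^\top)/\sqrt{2d}$, where $Z$ is a $d\times d$ matrix of independent standard Gaussians. Define
$$A=I+G(J-I)G^\top+\sigma W,\qquad b=v_{a_1}.$$
By (F1), the event $\mathcal E=\{\|W\|_{\rm op}\le3\}$ has probability tending to 1.

Let $U$ be the polar factor of $G$. Since $\|G-U\|_{\rm op}\le4\alpha\to0$, on $\mathcal E$ and for large $d$ we have $\|A-A_U\|_{\rm op}\le\nu/s$. Therefore
$$(1-\nu)A_U\preceq A\preceq(1+\nu)A_U.\tag{12}$$
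By Lemma 4, $(A,b)$ is then an instance with condition number $\kappa$ for the $\rho$-admissible norm $\sqrt{1-\nu}\,\|\cdot\|$. The hard distribution is the law of $(A,b)$ conditioned on $\mathcal E$. We first work under the unconditioned law $\mathbb P$.

*Step 2: the answers.* Fix the random seed of the method. All bounds below are uniform over methods and seeds. By Gram–Schmidt, we may assume that $x_1,\dots,x_{T-1}$ are orthonormal. Put $x_T=y/|y|$, or a fixed unit vector if $y=0$.

Let $P_t$ be the orthogonal projector onto $\{x_1,\dots,x_{t-1}\}^\perp$. Because $A$ is symmetric, the only new information in the $t$-th product is $o_t=P_tAx_t$. Given $\omega,o_1,\dots,o_{t-1}$, the vector $o_t$ is Gaussian with
$$\text{mean }P_t\big(I+G(J-I)G^\top\big)x_t,\qquad\text{covariance }\frac{\sigma^2}d(P_t+x_tx_t^\top).$$
This is the conditional likelihood formula of Simchowitz et al. [2018]. It follows by induction, since the law of $W$ is orthogonally invariant and one column of $W$ is independent of the complementary principal submatrix.

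Define a reference law $\mathbb Q$ on $(\omega,o_1,\dots,o_{T-1})$ by replacing $G^\top x_t$ in this mean with $D_tG^\top x_t$, where $D_t$ keeps only the first $t$ coordinates. As $J$ is tridiagonal, the new mean involves only the nodes $a_1,\dots,a_{t+1}$. Under $\mathbb Q$, therefore, $x_t$ is conditionally independent of $a_{t+1},\dots,a_n$ given $a_1,\dots,a_t$. By (T2), the variables
$$X_t=d\sum_{j>t}\langle v_{a_j},x_t\rangle^2,\qquad1\le t\le T,$$
satisfy $\mathbb E_{\mathbb Q}X_t\le5n$.

*Step 3: change of measure.* The two conditional means of $o_t$ differ by a vector $\Delta_t$ in the range of $P_t$, with $|\Delta_t|^2\le2s^2X_t/d$. On that range, the common covariance $\Gamma_t$ is at least $(\sigma^2/d)I$. The conditional likelihood ratio $L_t$ of $\mathbb P$ to $\mathbb Q$ thus satisfies
$$\mathbb E_{\mathbb Q}[L_t^2\mid\omega,o_1,\dots,o_{t-1}]=\exp(\Delta_t^\top\Gamma_t^{-1}\Delta_t)\le\exp(2s^2X_t/\sigma^2).$$
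For constants $M_1,\dots,M_T>0$, let $E_t=\{X_j\le M_j\text{ for all }j<t\}$. Each $X_j$ is determined by $\omega,o_1,\dots,o_{j-1}$, so iterated conditioning gives
$$\mathbb E_{\mathbb Q}\Big[\mathbf 1_{E_t}\prod_{j<t}L_j^2\Big]\le\exp\Big(\frac{2s^2}{\sigma^2}\sum_{j<t}M_j\Big).$$
By the Cauchy–Schwarz and Markov inequalities,
$$\mathbb P\big(E_t\cap\{X_t>M_t\}\big)\le\sqrt{\frac{5n}{M_t}}\,\exp\Big(\frac{s^2}{\sigma^2}\sum_{j<t}M_j\Big).$$
Choose $M_1,\dots,M_T$ in turn, independently of $d$, so that each right side is at most $\eta/(2T)$. Then $\mathbb P(X_T>M_T)\le\eta/2$, and $\mathbb P(X_T>M_T\mid\mathcal E)\le\eta$ for large $d$.

*Step 4: the error.* Suppose that $\mathcal E$ holds and $X_T\le M_T$. If $\operatorname{err}(y)>1$, there is nothing to prove. Otherwise $\|y\|_A\le2\|x^\star\|_A$, and $A\succeq I/(2s)$ gives $|y|\le4s|b|\le8s$. Hence
$$|\langle v_{a_n},y\rangle|\le8s\sqrt{M_T/d}.$$
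By (12), $G^\top A^{-1}G=\Sigma+O(\nu+\alpha)$, with a constant depending only on $s$. Applying (4) with $v=v_{a_n}$ gives $\operatorname{err}(y)\ge H-O(\nu)-o(1)$ as $d\to\infty$. This exceeds $(1-\eta)H_\star$ if $\nu$ is chosen small enough and then $d$ is large enough. ∎

### B.3 PROOF OF THEOREM 3

*Upper bound.* Each of the following numbers of queries gives error at most $\epsilon$:

- $d+1$, by Lemma 6;
- $2\lceil(\kappa d\ell^2)^{1/3}\rceil+1$, by Lemma 6, with error at most $4\epsilon^4$;
- $\lceil s\ell\rceil$, by (7), with error at most $4\epsilon^4$.

All three terms in the minimum are bounded below by an absolute constant, so rounding only affects $C$.

*Lower bound.* Let $M$ be the minimum on the left, and let $T$ be an integer with $1\le T\le cM$. If there is no such integer, the claim is trivial. Put
$$s'=\max\{\sqrt\kappa,\ 15T/\ell\},\qquad\rho'=s'^2/\kappa,\qquad q'=\frac{s'-1}{s'+1}.$$
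We claim that $\mathcal R_T(\kappa,\rho,d)\ge q'^{\,2T}$ when $c$ is a small enough absolute constant.

If $\rho'=1$, use the chain with parameter $s'$ and $\theta=1$, and the norm $|x|/\sqrt{s'}$. This norm is 1-admissible, and every $A_U$ belongs to $\mathcal A$. In Algorithm 1, replace steps 2 and 3 by choosing any unit vector $u_k\perp S_k$. This is possible because $\dim S_k\le2T<d$. Lemma 1 gives the claim.

If $\rho'>1$, then $\rho'=225T^2/(\kappa\ell^2)$, and $T\le cM$ implies
$$\rho'\le225c^2\min\{\rho,\kappa\},\qquad\rho'T\le225c^3\,\frac d{\log d}.$$
For small $c$ we get $\rho'\le\min\{\rho,\kappa\}/2$, and (8) holds with $\rho'$ in place of $\rho$. Since a $\rho'$-admissible norm is $\rho$-admissible, Theorem 1 gives the claim.

Finally, $s'\ge\sqrt2$ implies $\log(1/q')\le2/(s'-1)\le7/s'$. Therefore
$$\mathcal R_T\ge e^{-14T/s'}\ge e^{-14\ell/15}>\epsilon,$$
and $N(\epsilon)>cM$. ∎
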